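# Smoothed complexity of generalized multi-dimensional knapsack problems with arbitrary non-negative weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized multidimensional knapsack problem (GMDKP) asks for the most profitable choice of items from $N$ types, with a bounded number of copies per type, under $K$ weight constraints. Its probabilistic analyses usually assume random weights or few constraints. We allow arbitrary weights in $[0,1]$ and keep one source of randomness: profits in $[0,1]$ receive independent Gaussian noise of standard deviation $\sigma\le1$. Let $B$ be the smallest capacity, assume $\sigma\sqrt B\ge\log(NK)$, and let $\tilde O$ hide powers of $\log(NK)$. We prove three results.

1. An optimal packing can be found with high probability in time $\exp\tilde O\big(N/(\sigma\sqrt B)\big)$.
2. A polynomial-time algorithm has expected loss $\tilde O\big(N/(\sigma^{1/2}B^{3/4})\big)$.
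3. When $B$ and $\sigma$ scale as powers of $N$, both bounds are optimal for worst-case weights up to logarithmic factors, under the randomized exponential time hypothesis. In fact, beating the second bound by a polylogarithmic factor already takes the time in the first, up to such factors in the exponent.

For capacities proportional to $N$, constant $\sigma$ and polynomial $K$, the two scales are $\exp(N^{1/2+o(1)})$ and $N^{1/4+o(1)}$.

## 1. Introduction

Knapsack problems are NP-hard, yet they have a reputation for being easy. Probabilistic analysis explains this well when there are few constraints. Much less is known for the generalized multidimensional knapsack problem (GMDKP),

$$
\text{maximize } \sum_{i=1}^N v_ix_i\quad\text{subject to}\quad \sum_{i=1}^N w_{\mu i}x_i\le C_\mu\ \ (1\le\mu\le K),\qquad x_i\in\{0,\dots,b\},
$$

when $K$ is large. For $b=1$ this is the general 0-1 packing program. We scale the weights to lie in $[0,1]$ and call $B=\min_\mu C_\mu$ the *width*.

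Extending work of Korutcheva, Opper and López [2], Nakamura, Takahashi and Kabashima [1] studied GMDKP with independent Gaussian data and with $K$ and $C_\mu$ proportional to $N$. Their replica analysis indicates that greedy packing is optimal in the leading order, with an estimated loss of $O(\sqrt{N\log N})$, and that noisy profits behave quite differently from constant ones. They proposed a cavity-based heuristic to reduce the loss. They also suggested that their findings might help explain the easiness of knapsack problems, and left correlated data for future work. This raises two questions about arbitrary weights.

The first is the cost of an exact solution. With random weights and fixed $K$, polynomial time suffices with good probability [3, 4]. For growing $K$, the bounds of [5, 6] are of the form $N^{\mathrm{poly}(K)}$ and again need random weights. In smoothed analysis [7], Beier and Vöcking solved the case of one arbitrary constraint with noisy profits in expected polynomial time [8]. They also showed that polynomial smoothed complexity is essentially equivalent to pseudo-polynomial solvability [9]. This excludes a polynomial bound for unrestricted $K$, but does not say whether noise helps at all.

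The second is the accuracy attainable in polynomial time. For bounded profits, the randomized rounding of Raghavan and Thompson [10] loses $\tilde O(N/\sqrt B)$. For $B\propto N$ this is the same order as the greedy estimate in [1].

We answer both questions up to logarithmic factors when the weights and mean profits are arbitrary and only the profits are perturbed. Noise of size $\sigma$ divides the exponent $N$ of exhaustive search by $\sigma\sqrt B$, and the loss of rounding by $(\sigma\sqrt B)^{1/2}$. Under standard complexity assumptions, neither gain can be improved by a power of $N$.

The main new ingredient is geometric. After a small random shift of the capacities, no near-optimal point makes many constraints tight at once (Proposition 1). Inclusion–exclusion then expresses feasibility through terms that each involve few constraints, and dynamic programming evaluates these terms. Inclusion–exclusion over the faces of a polyhedron is due to Naiman and Wynn [11]. Random right-hand sides were used by Kelner and Spielman [12], and our change of variables is modelled on Minty's parametrization of monotone operators [13]. Other borrowed ideas are credited where they occur.

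Section 2 gives the model and the theorems. Section 3 analyses near-optimal packings, Section 4 treats search algorithms and their limits, and Section 5 concludes. The appendices contain two auxiliary proofs and the hard instances.

## 2. Problem setup

A *packing* is a point of $\mathbb X=\{0,\dots,b\}^N$, where $b$ is a constant. We work under the following conditions.

- The matrix $w\in[0,1]^{K\times N}$, with rows $w_\mu$, is arbitrary and is fixed before the profits are drawn.
- Every capacity equals $B\le bN$. Unequal capacities reduce to this case by scaling rows down.
- The profits are $v_i=\bar v_i+\sigma g_i$. Here $\bar v_i\in[0,1]$ is arbitrary, $0<\sigma\le1$, and the $g_i$ are independent standard Gaussians.
- $\sigma\sqrt B\ge\ell$, where $\ell=\log(NK)$.

Let $U^*$ be the optimal profit and $U_{\rm LP}$ the optimum of the linear programming (LP) relaxation over $[0,b]^N$. The two relevant scales are

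$$
m=\frac{N}{\sigma\sqrt B},\qquad G=\frac{N}{\sigma^{1/2}B^{3/4}} .
$$

The last condition says only that $m\ell\le N$.

Algorithms receive $w,B,\sigma,v$, but not $\bar v$. We ignore factors polynomial in the encoding length. Throughout, $N$ is large, and "w.h.p." means with probability $1-O(1/N)$. Outside Theorem 3, implied constants depend only on $b$. We write $|\cdot|$ for the Euclidean norm, and compare vectors with scalars coordinatewise.

**Theorem 1.** *Under the above conditions, there is a deterministic algorithm that runs in time $\exp O(m\ell^5)$ and returns an optimal packing w.h.p.*

**Theorem 2.** *Under the above conditions, there is a randomized polynomial-time algorithm that returns a feasible packing $x$ with $\mathbb E[U_{\rm LP}-v\cdot x]=O(G\ell^{3/2})$.*

**Theorem 3.** *Fix rationals $0<\gamma\le1$, $0\le\vartheta<\gamma/2$ and $0<\sigma_0\le1$. Let $B=N^\gamma/20$, $\sigma=\sigma_0N^{-\vartheta}$, $b=1$ and $\bar v_i=1$ for all $i$. There are constants $\eta,a>0$ with the following properties.*

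*(a) For some weights with $K\le N$, w.h.p. $U_{\rm LP}-U^*\ge\eta G/\log N$.*

*(b) Suppose that an algorithm, for all weights with $K\le N$, finds with probability at least $1/2$ a feasible packing of profit at least $U^*-\eta G/\log N$. If it runs in polynomial time, then $\mathrm{NP}=\mathrm{RP}$. If it runs in time $\exp(m/\log^aN)$, then the randomized exponential time hypothesis fails.*

Consider the ensemble of [1] with non-constant profits and with weights conditioned to be non-negative. Dividing by the largest weight gives $B$ of order $N/\sqrt{\log N}$. Theorems 1 and 2 then give an exact solution in time $\exp\tilde O(\sqrt N)$ and a polynomial-time loss of $\tilde O(N^{1/4})$.

## 3. Analysis of near-optimal packings

Let $\mathcal E$ be the event that $\sum_i|v_i|\le2N$ and $\max_i|g_i|\le2\sqrt\ell$. It holds w.h.p. and implies $|v_i|\le3\sqrt\ell$. Put

$$
\Lambda=64bN/B,\qquad \tau=\sigma/\sqrt\ell .
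$$

### 3.1. Greedy packing with prices

A small overload can be repaired at a small cost.

**Lemma 1.** *Assume $\mathcal E$. Let $t\ge\ell$, and let $x\in\mathbb X$ satisfy $wx\le B+t$. Discard each item of $x$ independently with probability $\min\{1,16t/B\}$. The result is feasible with probability at least $1-N^{-2}$, and the discarded items have expected total absolute profit at most $\Lambda t/2$. Consequently $v\cdot x\le U^*+\Lambda t$.*

*Proof.* The total absolute profit of $x$ is at most $2bN$, which gives the bound on the expectation. For feasibility we may assume $16t<B$. In an overloaded row the discarded weight has mean at least $16t$. By Chernoff's bound it is below $t$ with probability at most $e^{-2t}\le(NK)^{-2}$. A union bound and Markov's inequality finish the proof. ∎

With arbitrary weights, a greedy rule must compare each profit with a price. Let $\bar y\ge0$ minimize the deterministic function

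$$
B|y|_1+b\,\mathbb E\sum_i\big(v_i-(w^\top y)_i\big)_+ ,
$$

and put $p=w^\top\bar y$ and $\pi_i=\mathbb P(v_i>p_i)$. Comparison with $y=0$ and the first-order conditions give

$$
|\bar y|_1\le 2bN/B,\qquad b\,w_\mu\cdot\pi\le B\ \text{ with equality if }\bar y_\mu>0. \tag{1}
$$

**Lemma 2.** *The following hold w.h.p.*

*(i) Every row satisfies $\sum_{i:\,v_i>p_i-5\tau}w_{\mu i}=O(B)$.*

*(ii) Every $x\in[0,b]^N$ with $wx\le B+1$ and $v\cdot x\ge U^*$ satisfies $\sum_{i:\,v_i\le p_i-\tau}x_i=O(m\ell)$.*

*Proof.* (i) Let $H$ be the standard Gaussian tail function. Then $H(u-5/\sqrt\ell)$ is $O(H(u))$ for $u\le3\sqrt\ell$, and is at most $N^{-2}$ otherwise. Hence $\mathbb P(v_i>p_i-5\tau)=O(\pi_i)+N^{-2}$. By (1), each sum has mean $O(B)$. Apply Chernoff's bound, using $B\ge\ell^2$.

(ii) Let $x^0_i=b\,\mathbf 1\{v_i>p_i\}$ be the greedy packing. By Bernstein's inequality, w.h.p. all its loads are within $O(\sqrt{B\ell})$ of their means $b\,w_\mu\cdot\pi$. Lemma 1 then gives $v\cdot x^0\le U^*+O(N\sqrt{\ell/B})$. Using (1),

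$$
\sum_i(v_i-p_i)(x_i^0-x_i)=v\cdot x^0-v\cdot x+\bar y\cdot(wx-wx^0)\le O\big(N\sqrt{\ell/B}\big)=O(\tau m\ell).
$$

Every term on the left is non-negative, and a type with $v_i\le p_i-\tau$ contributes at least $\tau x_i$. ∎

### 3.2. Faces near the optimum

This subsection uses a more general setting. Fix a nonempty compact convex set $Q\subset\mathbb R^d$ and a $K\times d$ matrix $w$ whose rows have norm at most $\rho$. Let $v$ be Gaussian with any mean and covariance $s^2\,\mathrm{Id}$. Let $c=\bar c+\delta\zeta$, where $\bar c\in\mathbb R^K$ is fixed and the $\zeta_\mu$ have density $e^{-|\zeta|}/2$, independently of each other and of $v$. For $\Delta>0$ and $T\subseteq\{1,\dots,K\}$ define

$$
h(v)=\max_{x\in Q}v\cdot x,\qquad \mathcal N=\{x\in Q:\ v\cdot x\ge h(v)-\Delta\},
$$

$$
F_T=\{x\in\mathcal N:\ wx\le c,\ \ w_\mu\cdot x=c_\mu\text{ for }\mu\in T\},\qquad \Sigma=\{T:\ F_T\ne\emptyset\}.
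$$

The family $\Sigma$ is closed under taking subsets. Put $\omega=\rho\sqrt{2\log(2K)}/s$.

**Proposition 1.** *There is an absolute constant $A$ such that, for every integer $k\ge A\omega\Delta/\delta$, the family $\Sigma$ contains a set of size $k$ with probability at most $e^{-k}$.*

A direct union bound would pay for all $\binom Kk$ sets. We avoid this by moving the bad events to nearly disjoint regions of much larger volume.

*Proof.* Set $\lambda=\delta\omega$, $\epsilon=1/\omega$ and $R=\sqrt{2\Delta/\lambda}$. For $A\ge2$ we have $R^2/\epsilon^2=2\omega\Delta/\delta\le k$.

*Step 1: regularized multipliers.* For data $\xi=(v,c)$, let $y^T(\xi)$ be the unique minimizer of

$$
\Psi_\xi(y)=h(v-w^\top y)+c\cdot y+\tfrac\lambda2|y|^2
$$

over those $y\in\mathbb R^K$ with $y_\mu\ge0$ for $\mu\notin T$.

Suppose that $x\in F_T$. For every admissible $y$,

$$
h(v-w^\top y)+c\cdot y\ \ge\ v\cdot x+y\cdot(c-wx)\ \ge\ h(v)-\Delta .
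$$

Since $\Psi_\xi(y^T)\le\Psi_\xi(0)=h(v)$, we obtain $\frac\lambda2|y^T|^2\le\Delta$. Thus $T\in\Sigma$ implies that $\xi$ lies in

$$
\mathcal A_T=\{\xi:\ |y^T(\xi)|\le R\}.
$$

*Step 2: translations.* For $z\in\mathbb R^K$ let $\xi^z=(v+w^\top z,\ c-\lambda z)$. Expanding the square gives $\Psi_{\xi^z}(y+z)=\Psi_\xi(y)+c\cdot z-\frac\lambda2|z|^2$. Therefore

$$
y^T(\xi^z)=y^T(\xi)+z\qquad\text{for all }z\text{ supported on }T. \tag{2}
$$

For $|T|=k$, let $\mathcal B_T$ be the set of $\xi$ for which $y^T(\xi)$ has all its coordinates on $T$ in $[\epsilon,2\epsilon]$, and has norm at most $R$ off $T$. On $\mathcal B_T$ the vector $y^T$ is non-negative, so it equals $y^\emptyset$. This vector then has at most $k+R^2/\epsilon^2\le2k$ coordinates of size at least $\epsilon$, and they include $T$. Hence each $\xi$ lies in at most $\binom{2k}k\le4^k$ of the sets $\mathcal B_T$.

*Step 3: double counting.* Let $f$ be the density of $\xi$, and put $\bar f(\xi)=\sup_{|z|_1\le3\epsilon k}f(\xi^{-z})$.

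If $\xi\in\mathcal A_T$, then by (2) the $z\in\mathbb R^T$ with $\xi^z\in\mathcal B_T$ form a cube of volume $\epsilon^k$. If $\xi\in\mathcal B_T$, then the $z\in\mathbb R^T$ with $\xi^{-z}\in\mathcal A_T$ lie in a ball of radius $R$ centred in $[\epsilon,2\epsilon]^T$. They therefore satisfy $|z|_1\le2\epsilon k+\sqrt k\,R\le3\epsilon k$. Such a ball has volume at most $(2\pi eR^2/k)^{k/2}$. Translations preserve Lebesgue measure, so

$$
\epsilon^k\,\mathbb P(\mathcal A_T)=\int_{\mathcal B_T}\int_{\mathbb R^T}\mathbf 1_{\mathcal A_T}(\xi^{-z})f(\xi^{-z})\,dz\,d\xi\ \le\ \Big(\frac{2\pi eR^2}{k}\Big)^{k/2}\int_{\mathcal B_T}\bar f . \tag{3}
$$

*Step 4: the mass of $\bar f$.* We use the inequality for the Wills functional due to Tsirelson and McMullen; see [14]. If $\varphi$ is the density of a standard Gaussian vector $g$ and $\mathcal U$ is a bounded set, then

$$
\int\sup_{u\in\mathcal U}\varphi(x-u)\,dx\le\exp\Big(\mathbb E\sup_{u\in\mathcal U}g\cdot u\Big).
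$$

For $\mathcal U=\{w^\top z/s:\ |z|_1\le3\epsilon k\}$, the exponent is at most $3\epsilon k\omega=3k$. The shift of $c$ multiplies its density by at most $e^{3\epsilon k\lambda/\delta}=e^{3k}$. Hence $\int\bar f\le e^{6k}$.

Summing (3) over $T$ and using Step 2 gives

$$
\sum_{|T|=k}\mathbb P(\mathcal A_T)\le(4e^6)^k\Big(\frac{4\pi e\,\omega\Delta}{\delta k}\Big)^{k/2}.
$$

This is at most $e^{-k}$ for $A=64\pi e^{15}$. ∎

### 3.3. A short formula for feasibility

We need two lemmas, both proved in Appendix A. The first is a version of the identity in [11].

**Lemma 3.** *In the setting of Section 3.2, for every $v$ and $c$ and every $x\in\mathcal N$,*

$$
\mathbf 1\{wx\le c\}=\sum_{T\in\Sigma}(-1)^{|T|}\prod_{\mu\in T}\mathbf 1\{w_\mu\cdot x>c_\mu\}.
$$

The second is in the spirit of the winner-gap estimates of [9, 15].

**Lemma 4.** *Fix a nonempty $S\subseteq\{0,\dots,b\}^d$, and let $v$ be Gaussian with any mean and covariance $s^2\,\mathrm{Id}$. The expected number of points of $S$ whose profit is within $\Delta$ of the maximum over $S$ is at most $\exp\big(2\sqrt{2bd\Delta/s}\big)$.*

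We now return to the knapsack problem. A *violation monomial of order at most $M$* is a function

$$
x\mapsto\prod_{\mu\in T}\mathbf 1\{w_\mu\cdot x>c_\mu\},\qquad 1\le|T|\le M,\quad c_\mu\ge B .
$$

Every such function vanishes on feasible packings. From now on, $k=\lceil m\ell^3\rceil$.

**Proposition 2.** *Fix a set $I$ of types with $\sum_{i\in I}w_{\mu i}=O(B)$ for all $\mu$. Let $\mathcal Z$ be the set of packings with prescribed values outside $I$. Let the profits on $I$ be independent Gaussians with any means and standard deviation $\sigma/(2\ell)$.*

*With probability $1-O(\ell e^{-k})$, the following holds for every real $U$ such that*

$$
v\cdot x\le U+2\Lambda t\quad\text{whenever }x\in\mathcal Z,\ t\ge\ell\text{ and }wx\le B+t. \tag{4}
$$

*The set $\mathcal X=\{x\in\mathcal Z:\ v\cdot x\ge U\}$ contains at most $e^{2k}$ feasible packings. If it contains at least one, then the indicator of infeasibility on $\mathcal X$ is a linear combination of violation monomials of order $O(k\ell)$.*

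*Proof.* Let $t_j=2^j\ell$ and $S_j=\{x\in\mathcal Z:\ wx\le B+t_j\}$. Then $S_J=\mathcal Z$ for some $J=O(\ell)$. We may assume that $S_0\neq\emptyset$. The sets $S_j$ do not depend on the profits. The types outside $I$ only add constants to the loads and the profit, so we work in $\mathbb R^I$.

For $0\le j<J$, apply Proposition 1 with

$$
Q=\operatorname{conv}S_{j+1},\qquad\Delta=4\Lambda t_j,\qquad\bar c=B+t_j/2,\qquad\delta=t_j/(4\ell).
$$

Here $\rho=O(\sqrt B)$, so $\omega\Delta/\delta=O(m\ell^{5/2})=o(k)$ at every scale $j$.

By Markov's inequality, for $v$ outside an event of probability $2e^{-k}$, the conditional probability over $\zeta$ that $\Sigma$ contains a set of size $k$ is at most $1/2$. Also $B\le c\le B+t_j$ with probability at least $1-Ke^{-2\ell}>1/2$. So we can choose $c$ in this range for which all sets in $\Sigma$ have size less than $k$. Let $\Phi_j$ be the resulting right-hand side in Lemma 3.

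By (4), $\mathcal X\cap S_{j+1}\subseteq\mathcal N$. Hence $\Phi_j$ vanishes on $\mathcal X\cap(S_{j+1}\setminus S_j)$. If $\mathcal X$ contains a feasible packing, then $\emptyset\in\Sigma$, so $\Phi_j$ has constant term 1.

It remains to treat $S_0$. Apply Lemma 4 to $S_0$ with $\Delta=2\Lambda\ell$. The expected count is $\exp O(m\ell)$. By (4) and Markov's inequality, $|\mathcal X\cap S_0|\le e^{2k}$ for all admissible $U$, except with probability $e^{-k}$.

Any function on a set of $r$ points of $\{0,1\}^K$ is a polynomial of degree at most $\log_2r$ (compare [16]). To see this, split the points on a non-constant coordinate. Interpolate on the larger part by induction. Then correct on the smaller part, using its defining literal times a polynomial of degree at most $\log_2(r/2)$.

Apply this to the patterns $(\mathbf 1\{w_\mu\cdot x>B\})_\mu$ of the points of $\mathcal X\cap S_0$. We obtain a polynomial $\Phi_{-1}$ of degree at most $3k$ in these indicators that equals the indicator of feasibility on $\mathcal X\cap S_0$. Its constant term is 1, because the zero pattern occurs.

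The product $\Phi_{-1}\Phi_0\cdots\Phi_{J-1}$ equals 1 on feasible packings. At every infeasible point of $\mathcal X$, one factor vanishes. Expanding the product gives the claim, since a product of violation monomials is again one and the orders at most add. ∎

In summary:

- A near-optimal packing uses few items whose profit is clearly below the price.
- Once those items are fixed, feasibility near the optimum is a signed sum of conditions that each involve $\tilde O(m)$ constraints.
- Few feasible packings are very close to optimal, so they can all be examined.

## 4. Search algorithms

### 4.1. Exact optimization by inclusion–exclusion

The coefficients in Proposition 2 depend on convex hulls that we cannot compute. We recover the formula by least squares instead.

Round the weights down and the profits up to multiples of $1/(bN)$, obtaining $\tilde w$ and $\tilde v$. This changes each load and each total profit by at most 1. Let $\kappa=\sigma^2/\ell^3$, and let $M=O(m\ell^4)$ be the order in Proposition 2.

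**Algorithm 1.** If $\max_i|v_i|>3\sqrt\ell$, return the empty packing. Otherwise run through all triples consisting of:

- a vector $y'\in\kappa\mathbb Z_{\ge0}^K$ with $|y'|_1\le4bN/B$, which defines $I'=\{i:\ v_i>(w^\top y')_i-2\tau\}$;
- a choice $e$ of $O(m\ell)$ items from the types outside $I'$;
- an integer $U\in[0,2bN]$.

For each triple, carry out the following steps.

1. Let $\mathcal X'=\{x\in\mathbb X:\ x=e\text{ outside }I',\ \tilde v\cdot x\ge U\}$. This set is not listed explicitly.
2. In the Euclidean space of functions on $\mathcal X'$, compute the orthogonal projection $\Pi$ of the constant 1 onto the span of the violation monomials of $\tilde w$ of order at most $M$.
3. List packings by depth-first search. Enter a prefix $(x_1,\dots,x_j)$ only if the sum of $1-\Pi$ over its extensions in $\mathcal X'$ is positive. Stop after $(N+1)e^{2k}$ nodes.

Return the most profitable listed packing that is feasible for $w$, or the empty packing if there is none.

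*Proof of Theorem 1.* We first bound the running time. Since $|y'|_1/\kappa=O(m\ell^2)$, there are $\exp O(m\ell^3)$ triples. Rounded loads take polynomially many values, so there are $(NK)^{O(M)}$ distinct monomials.

Consider the sum of a product of at most two monomials over the points of $\mathcal X'$ with a given prefix. Dynamic programming over at most $2M$ partial loads and the partial profit computes this sum in time $N^{O(M)}$. These sums give the normal equations in step 2 and the tests in step 3. They are integers of $O(N)$ bits, so exact linear algebra yields the total time $\exp O(M\ell)=\exp O(m\ell^5)$.

For correctness, we show that w.h.p. one triple lists an optimal packing $x^\circ$. Assume $\mathcal E$ and the conclusions of Lemma 2.

*The prices.* Round each $\bar y_\mu$ independently and without bias to a neighbouring multiple of $\kappa$, obtaining $y'$. Put $p'=w^\top y'$. The variance of $p'_i$ is at most $\kappa p_i$. By Bernstein's and Markov's inequalities, some outcome satisfies $|y'|_1\le4bN/B$ and

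$$
|p_i'-p_i|=O\big(\sqrt{\kappa\ell p_i}+\kappa\ell\big)\quad\text{for all }i.
$$

If $p_i\le4\sqrt\ell$, this error is at most $\tau$. Otherwise both $p_i$ and $p_i'$ exceed $3.5\sqrt\ell$, whereas $v_i\le3\sqrt\ell$. Thus

$$
\{i:\ v_i>p_i-\tau\}\ \subseteq\ I'\ \subseteq\ \{i:\ v_i>p_i-3\tau\}.
$$

By Lemma 2(ii), the restriction $e$ of $x^\circ$ to the types outside $I'$ is among the choices tried. Take $U=\lfloor U^*\rfloor$. Then $x^\circ\in\mathcal X'$.

*Fresh noise.* Write $v=v'+\frac{\sigma}{2\ell}g''$, where $v'$ is Gaussian and $g''$ is an independent standard Gaussian vector. W.h.p. $|v_i-v_i'|\le\tau$ for all $i$. The set $I=\{i:\ v_i'>p_i-4\tau\}$ then satisfies

$$
I'\subseteq I\subseteq\{i:\ v_i>p_i-5\tau\},
$$

so its row sums are $O(B)$ by Lemma 2(i). This last property depends only on $v'$.

Condition on $v'$. Apply Proposition 2 to $\tilde w$ and $I$, for each of the $\exp O(m\ell^2)$ ways to prescribe $O(m\ell)$ items outside $I$. By a union bound, its conclusion holds w.h.p. for all of them. In particular it holds for the set $\mathcal Z$ that contains $x^\circ$.

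*The formula.* If $\tilde wx\le B+t$ with $t\ge\ell$, then Lemma 1 gives

$$
v\cdot x\le U^*+\Lambda(t+1)\le(U-1)+2\Lambda t .
$$

So (4) holds for $U-1$. Moreover, $\mathcal X'\subseteq\{x\in\mathcal Z:\ v\cdot x\ge U-1\}$.

Hence the indicator of $\tilde w$-infeasibility on $\mathcal X'$ lies in the span used in step 2. The indicator of $\tilde w$-feasibility is orthogonal to that span. The two add up to 1, so $1-\Pi$ is exactly the indicator of $\tilde w$-feasibility. Step 3 therefore lists all $\tilde w$-feasible points of $\mathcal X'$. There are at most $e^{2k}$ of them, and $x^\circ$ is one. ∎

### 4.2. Improved accuracy in polynomial time

Let $\theta=(\sigma/\sqrt B)^{1/2}$, and write $\{x\}$ for the fractional part of $x$.

**Algorithm 2.**

1. Draw $c$ uniformly from $[B,B+1]^K$, and find an optimum $x^*$ of the LP with capacities $c$.
2. Round each $x_i^*$ up with probability $e^{-\theta}\{x_i^*\}$, and down otherwise, independently.
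3. Discard items as in Lemma 1, with $t=1+2\ell/\theta$. Return the result if it is feasible, and the empty packing otherwise.

The gain over ordinary rounding comes from the next lemma. Its proof adapts Stein's formula for the degrees of freedom of a constrained estimator [17].

**Lemma 5.** $\mathbb E\sum_i\{x_i^*\}=O(m\ell)$.

*Proof.* By Lemma 2(ii), the types with $v_i\le p_i-\tau$ contribute $O(m\ell)$. It remains to count the other types with $0<x_i^*<b$.

The dual LP minimizes $c\cdot y+b\sum_j(v_j-(w^\top y)_j)_+$ over $y\ge0$. Its solution $y^*$ is almost surely unique, since the LP value is concave in $c$ and hence differentiable almost everywhere. Comparison with $y=0$ gives $|y^*|_1\le b\sum_j|v_j|/B$. Put $q=w^\top y^*$.

Fix $c$ and all profits except $v_i$. Then $q_i$ minimizes $D(r)+b(v_i-r)_+$ over $r$. Here $D(r)$ is the minimum of the remaining dual terms subject to $(w^\top y)_i=r$. The function $D$ is convex and does not depend on $v_i$.

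Let $\alpha$ minimize $D(r)$, and let $\beta\ge\alpha$ minimize $D(r)-br$. Both exist because $B>b$. By uniqueness, $q_i$ is the median of $\alpha,v_i,\beta$ for almost every $v_i$. If $0<x_i^*<b$, complementary slackness gives $q_i=v_i$. Therefore, almost surely,

$$
\mathbf 1\{0<x_i^*<b\}\le\partial q_i/\partial v_i .
$$

Let $\psi_i(v_i)$ equal 0 below $p_i-2\tau$, equal 1 above $p_i-\tau$, and be linear in between. The variables $\chi_i=\psi_ig_i/\sigma-\psi_i'$ are independent and centred. Gaussian integration by parts gives

$$
\mathbb E\sum_i\psi_i\,\mathbf 1\{0<x_i^*<b\}\ \le\ \mathbb E\sum_iq_i\chi_i\ \le\ \mathbb E\Big[|y^*|_1\max_\mu|w_\mu\cdot\chi|\Big]. \tag{5}
$$

We have $|\chi_i|\le(|g_i|+\sqrt\ell)/\sigma$, and $\chi_i=0$ when $v_i<p_i-2\tau$. Symmetrization, the sub-Gaussian maximal inequality and Lemma 2(i) yield

$$
\mathbb E\max_\mu|w_\mu\cdot\chi|^2\le O(\ell)\,\mathbb E\max_\mu\sum_iw_{\mu i}^2\chi_i^2=O(B\ell^2/\sigma^2).
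$$

Here the exceptional event, of probability $O(1/N)$, adds only $O(\ell/\sigma^2)$ to the last expectation. By the Cauchy–Schwarz inequality, (5) is at most $O(N/B)\cdot O(\sqrt B\,\ell/\sigma)=O(m\ell)$. ∎

*Proof of Theorem 2.* Let $x$ be the packing after step 2. Since $e^{\theta u}-1\le\theta ue^\theta$ for $0\le u\le1$, the expectation over the rounding satisfies

$$
\mathbb E\exp\big(\theta\,w_\mu\cdot(x-x^*)\big)\le1 .
$$

Thus $wx\le B+t$ except with probability $Ke^{-2\ell}\le N^{-2}$.

On $\mathcal E$, step 2 loses at most $3\theta\sqrt\ell\sum_i\{x_i^*\}$ in expectation, and step 3 loses at most $\Lambda t/2$. The failure events have probability $O(1/N)$ and cost at most $2b\sum_i|v_i|$, so they contribute $O(\sqrt\ell)$. Since $v\cdot x^*\ge U_{\rm LP}$, Lemma 5 bounds the expected loss by

$$
O\Big(\theta m\ell^{3/2}+\frac{N\ell}{B\theta}\Big)=O(G\ell^{3/2}). \qquad ∎
$$

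### 4.3. Limits of search algorithms

The hard instances consist of groups of types with identical weights. The number of items taken from a group acts as an integer variable. Noise pulls each such variable in a random direction, with a force that decreases as the group grows. Hadamard constraints, also used for the hardness of discrepancy in [18], can hold about $m$ of these variables in place simultaneously. We use them to encode a satisfiability problem in which every poor assignment loses about $G$ in profit. Appendix B gives the construction and proves Theorem 3.

## 5. Summary

For arbitrary non-negative weights, the smoothed complexity of GMDKP is governed by the effective dimension $m=N/(\sigma\sqrt B)$. The number of constraints enters the bounds only through logarithms. An additive error of $\tilde O(G)$ is attainable in polynomial time, and the exact optimum in time $\exp\tilde O(m)$.

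In the power-law regimes of Theorem 3, and under the randomized exponential time hypothesis, there is essentially no trade-off between these two results. Any error below $G$ by a polylogarithmic factor requires time $\exp(m/\mathrm{polylog}\,N)$.

The logarithmic factors have not been optimized, and Algorithm 1 is not intended for practical sizes. The lower bounds use designed weights, so they do not establish hardness for the independent weights of [1]. The constant-profit case of that ensemble also lies outside our assumptions.

## Appendix A. Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* If $F_\emptyset$ is empty, both sides vanish. If $wx\le c$, only $T=\emptyset$ contributes. Otherwise let $V\neq\emptyset$ be the set of rows violated by $x$.

Choose $\nu\in V$ and define the central projection

$$
\mathsf p(z)=\frac{z-x}{w_\nu\cdot(x-z)},\qquad z\in F_\emptyset .
$$

The denominator is positive, so $\mathsf p$ maps compact convex sets to compact convex sets.

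Consider a ray from $x$ that meets $F_\emptyset$, and let $z$ be the first point at which it does. The segment $[x,z]$ lies in $\mathcal N$ and satisfies every row outside $V$. So some row of $V$ is tight at $z$. Beyond $z$, all rows of $V$ are strictly satisfied. It follows that

$$
\mathsf p(F_\emptyset)=\bigcup_{\mu\in V}\mathsf p(F_{\{\mu\}}),\qquad\bigcap_{\mu\in T}\mathsf p(F_{\{\mu\}})=\mathsf p(F_T)\quad(\emptyset\ne T\subseteq V).
$$

The Euler characteristic is a linear functional on the span of the indicators of compact convex sets, with value 1 on each nonempty one [19]. Apply it to the ordinary inclusion–exclusion identity for this union. The result is $\sum_{T\subseteq V,\ T\in\Sigma}(-1)^{|T|}=0$, as required. ∎

*Proof of Lemma 4.* Encode a point by the $bd$ bits $\mathbf 1\{x_i\ge j\}$, $1\le j\le b$. By Pajor's lemma [20], a family of bit strings has at most as many members as there are sets of positions that it shatters. Here a set is *shattered* if every pattern occurs on it. A shattered set contains at most one bit of each type.

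Fix $r$ bits belonging to distinct types, and fix the profits of all other types. Suppose that the near-optimal points shatter these bits both for $v$ and for $v'$. Choose $x$ near-optimal for $v$ whose selected bit of type $i$ is 1 exactly when $v_i'>v_i$. Choose $x'$ near-optimal for $v'$ with the opposite bits. Then

$$
|v'-v|_1\le(v'-v)\cdot(x-x')\le2\Delta .
$$

So the profits that cause shattering lie in an $\ell_1$ ball of volume $(4\Delta)^r/r!$. Their probability is at most $(2\Delta/s)^r/r!$. Summing over the sets of bits gives

$$
\sum_{r\ge0}\frac{(2bd\Delta/s)^r}{(r!)^2}\le\exp\big(2\sqrt{2bd\Delta/s}\big). \qquad ∎
$$

## Appendix B. Proof of Theorem 3

We use Dinur's PCP theorem [21], combined with the standard reduction to bounded occurrence [22]. There are constants $d_0,\eta_0>0$ and a polynomial-time map with the following property. It takes a 3-CNF formula of size $n_1$ to one with $n_0\le n_1\,\mathrm{polylog}\,n_1$ variables, each in at most $d_0$ clauses. Satisfiable formulas remain satisfiable. For an unsatisfiable formula, every assignment violates at least $\eta_0n_0$ clauses of the image.

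By sparsification [23], the randomized exponential time hypothesis excludes randomized time $\exp o(n_1)$ for 3-SAT.

**Parameters.** Let $L=\log N$, and let $q$ be the largest power of 4 not exceeding $\sqrt B/(\sigma L^2)$. Put $n=2\lceil2B/q\rceil$ and $P=\lfloor N/(4qn)\rfloor$. Both $q$ and $n$ exceed a fixed positive power of $N$, and

$$
Pq\asymp m/L^2,\qquad P\sqrt q\asymp G/L,\qquad\sigma\sqrt{q/n}\le L^{-2}. \tag{6}
$$

Given a formula, choose $N=\mathrm{poly}(n_0)$ so that $n_0\le Pq=O(n_0)$. Negate each variable of the formula independently with probability $1/2$.

Let $O_4$ be the $4\times4$ matrix with diagonal entries $-1/2$ and all other entries $1/2$. Let $O_4'=O_4\operatorname{diag}(1,1,1,-1)$. The matrices $O_4$, $O_4'$ and $O_4'O_4$ are orthogonal, with entries $\pm1/2$. Tensor powers give $q\times q$ orthogonal matrices $\mathsf O,\mathsf O'$ such that $\mathsf O$, $\mathsf O'$ and $\mathsf O'\mathsf O$ have entries $\pm q^{-1/2}$.

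**The instance.** Form $P$ blocks. Each has $2q$ groups of $n$ types and one filler group of $2qn$ types. Leftover types have weight zero.

For a packing and a block, let $X,Y\in\mathbb Z^q$ record the numbers of items taken from the $2q$ groups, minus $n/2$. Let $t$ be $2qn$ minus the total number taken from the block. Put

$$
u=\tfrac12\mathbf 1+L^{-1}\mathsf OY .
$$

Assign the variables of the formula to distinct coordinates of the vectors $X$. A literal on coordinate $j$ has value $\mathrm{lit}(u)=u_j$ if it is positive, and $1-u_j$ if it is negative. In every block, impose

$$
\sqrt q\,\big|u_j-\tfrac12\big|\le\tfrac12\sqrt q+t,\qquad\sqrt q\,\big|(\mathsf O'(X-u))_j\big|\le t\qquad(1\le j\le q). \tag{7}
$$

For every clause, impose

$$
\frac13\sum_{\text{its three literals}}\Big[\sqrt q\,\big(\tfrac13-\mathrm{lit}(u)\big)-t\Big]\le0, \tag{8}
$$

where $t$ refers to the block of the literal.

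Each resulting linear inequality is an average of expressions $\mathbf a\cdot(X,Y)+a_0-t$ with $|\mathbf a|_\infty\le1$ and $|a_0|\le q$. After division by 2, it is a knapsack constraint with weights in $[0,1]$. Evaluating it at the half-filled packing shows that its capacity is at least $(qn-q)/2\ge B$. Scale it down to capacity $B$. The number of constraints is $O(Pq)\le N$.

**Effect of the noise.** Let $U_0$ be the profit from taking the better half of every group and all leftover types of positive profit.

By the Dvoretzky–Kiefer–Wolfowitz inequality, the following holds w.h.p. in every group, of size $n'$ say. Any $g_i$ ranked within $z\le n'/4$ places of the middle satisfies

$$
|g_i|=O\big(\sqrt{L/n'}+z/n'\big). \tag{9}
$$

For a feasible packing, (7) gives $t\ge0$, $|X-u|\le t$ and $|u-\frac12\mathbf 1|\le\frac12\sqrt q+t$. Hence

$$
|X|_1+|Y|_1=O\big(L\sqrt q\,(\sqrt q+t)\big).
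$$

The filler count differs from $qn$ by at most $t+|X|_1+|Y|_1$. The best profit from a group is concave in the number of items taken, and by (9) its slopes at the middle are $1+O(\sigma\sqrt{L/n})$. With (6), every feasible packing therefore satisfies

$$
v\cdot x\le U_0-\tfrac12\sum_{\text{blocks}}t+o(P\sqrt q). \tag{10}
$$

**Decoding.** Given a feasible packing, set a variable to true exactly when $X_j\ge1$. Call the variable *bad* if its block has $t\ge\sqrt q/10$, or if $|X_j-u_j|\ge1/5$. Since $|X-u|\le t$, each block has at most $10\sqrt q\,t$ bad variables.

If a clause has no bad variable, then (8) gives a literal with $\mathrm{lit}(u)>1/3-1/10>1/5$. Its value at $X$ is a positive integer, so the clause is satisfied. Thus the assignment violates at most

$$
10d_0\sqrt q\sum_{\text{blocks}}t \tag{11}
$$

clauses.

**Satisfiable formulas.** Fix a satisfying assignment of the formula before the random negations. After the negations, and after filling unused coordinates with random bits, it gives a uniform $X\in\{0,1\}^q$ in every block.

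Obtain $Y$ by independent unbiased rounding of $L\,\mathsf O^\top(X-\frac12\mathbf 1)$. By Hoeffding's inequality, w.h.p. every block has

$$
|Y|_\infty=O(L^{3/2}),\qquad|u-X|_\infty+|\mathsf O'(u-X)|_\infty=O(L^{-1/2}).
$$

Also $|Y|_1=O(qL)$. So (7) and (8) hold for an integer $t=O(\sqrt{q/L})$. This value of $t$ is realized by changing the filler count by $O(qL)$, which is much less than $qn$.

Take the best items in every group. Relative to $U_0$, each block changes $O(qL)$ items, and by (9) each of them has $|g_i|=O(\sqrt{L/n})$. By (6), the block loses $O(\sqrt{q/L})$. Hence w.h.p.

$$
U^*\ge U_0-o(P\sqrt q). \tag{12}
$$

**Proof of (b).** Sample the profits, run the assumed algorithm and decode its output. Accept if the assignment violates fewer than $\eta_0n_0$ clauses. An unsatisfiable formula is never accepted.

For a satisfiable formula, (6), (10) and (12) show that any packing within $\eta G/L$ of the optimum has $\sum t=O(\eta P\sqrt q)$. By (11), it is accepted if $\eta$ is a sufficiently small constant. This happens with probability at least $1/2-o(1)$.

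Polynomial time therefore gives $\mathrm{NP}=\mathrm{RP}$. Since $m\le n_1\,\mathrm{polylog}\,n_1$, time $\exp(m/L^a)$ is $\exp o(n_1)$ for a large enough constant $a$.

**Proof of (a).** Use $\Theta(Pq)$ disjoint copies of a fixed unsatisfiable 3-CNF formula. Every assignment violates $\Omega(Pq)$ clauses. By (10) and (11), w.h.p. $U^*\le U_0-\Omega(P\sqrt q)$.

The fractional choice $X=\frac12\mathbf 1$, $Y=0$, $t=0$ satisfies (7) and (8). By (6) and (9), it attains profit $U_0-o(P\sqrt q)$. The gap is therefore $\Omega(P\sqrt q)=\Omega(G/L)$. ∎
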